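# The Price of Forbidding Cancellations in Constrained Tree-Form Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained online learning is evaluated either by *weak* regret and violation, where good episodes may compensate for bad ones, or by their *strong* counterparts, where they may not. In the standard models both have worst-case order $\sqrt T$. This work shows that the two criteria can differ polynomially, and determines by how much.

The setting is a finite decision tree with a known class of stationary environments, each admitting a feasible policy. If weak regret and violation $\widetilde O(T^\beta)$ are attainable, a single algorithm attains strong regret and violation $\widetilde O(T^\gamma)$, where

$$\gamma=\max\Big\{\beta,\ \frac{1}{1+\kappa(1-\beta)}\Big\}.$$

Here $\kappa=2$ if rewards and costs are observed. If they may be hidden, $\kappa=3/2$ when the class is a polytope satisfying Slater's condition, and $\kappa=1$ in general. In the first two cases, the exponent is attained by a fixed finite instance for every rational $\beta\in[0,1/\kappa]$. In the third, finite instances approach it arbitrarily closely for every $\beta\in(0,1)$. In particular, for polytopes satisfying Slater's condition, a weak rate $\sqrt T$ implies a strong rate $T^{4/7}$, and no smaller exponent holds in general.

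The results are statistical. Constants depend on the instance, and no claim of computational efficiency is made.

**Keywords:** Online Learning, Constrained Optimization, Imperfect Information, Strong Regret

## 1 | Introduction

An agent that learns under safety constraints should not be able to erase a dangerous episode by being cautious later. This is the reason for the *strong* notions of regret and violation, which add up only the positive part of each error. The *weak* notions add up errors with their sign.

A line of research has worked to recover, for the strong notions, the rates known for the weak ones. For constrained Markov decision processes (CMDPs), this was done by linear programming [5] and then by policy optimization [10, 14]. The thesis of Pocelli [12] carries this program to Constrained Tree-Form Sequential Decision Making (CTFSDM) problems, where the state is hidden. Throughout, the target rate is $\sqrt T$ for both notions, which suggests that cancellations are only a convenience of certain algorithms.

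Two features of these results limit that conclusion. They concern the worst case over all environments, and they assume that every cost is revealed to the agent. The second assumption is delicate under imperfect information. The motivating example of [12] is a vehicle at a blind turn, and such a vehicle may never learn how much risk it has just taken. The following question therefore arises.

*If a constrained problem can be learned at a given rate with cancellations, at which rate can it be learned without them?*

This work answers the question for finite trees with a known class of feasible, stationary environments. If the weak rate is $\widetilde O(T^\beta)$ with $\beta\le1/\kappa$, the strong rate has at most the following exponent.

| Type of instance | $\kappa$ | Strong exponent | $\beta=0$ | $\beta=1/2$ |
|---|---|---|---|---|
| Rewards and costs observed | $2$ | $1/(3-2\beta)$ | $1/3$ | $1/2$ |
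| Polytope, with Slater's condition or identifiability | $3/2$ | $2/(5-3\beta)$ | $2/5$ | $4/7$ |
| General | $1$ | $1/(2-\beta)$ | $1/2$ | $2/3$ |

For $\beta\ge1/\kappa$, nothing is lost in the exponent. The first two rows are attained by fixed finite instances for every rational $\beta\in[0,1/\kappa]$. The last row is approached arbitrarily closely by finite instances for every $\beta\in(0,1)$.

The familiar agreement at $\sqrt T$ is thus a fixed point of the first row. It can fail when costs are hidden, and also when costs are observed but the weak rate is faster than $\sqrt T$.

The cause of the gap is identified as well. If a weak bound holds along the whole run, rather than only at its end, the same strong bound is attainable up to logarithms and a polynomial in the size of the tree. Cancellations therefore help only by letting the learner build up a large temporary debt, which it repays with the information that the debt has bought.

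The remaining chapters are organized as follows:

- Chapter 2 defines the model and the performance measures.
- Chapter 3 discusses earlier work and the origin of the techniques.
- Chapter 4 presents the algorithm and proves the upper bounds.
- Chapter 5 constructs the matching instances.
- Chapter 6 draws conclusions and lists open questions.

## 2 | Preliminaries

### 2.1. Tree-Form Problems with Hidden Rewards and Costs

An agent with perfect recall acts in a finite tree. Let $Z$ be the set of its complete observable histories, called *leaves*, and let $D:=|Z|$. A leaf records the actions and everything the agent sees in one episode.

Policies are written in sequence form: $\pi(z)$ is the product of the probabilities of the agent's actions along $z$. They form a polytope $\Pi\subseteq[0,1]^Z$. For every leaf $z$, some policy has $\pi(z)=1$.

An *environment* is a tuple $\theta=(p,r,g_1,\dots,g_m)$ of vectors in $[0,1]^Z$, with the following meaning:

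- under policy $\pi$, leaf $z$ is observed with probability $\pi(z)p(z)$, so that $\pi^\top p=1$;
- the expected total reward is $\pi^\top r\in[0,1]$;
- the $i$-th expected total cost is $\pi^\top g_i\in[0,1]$.

A subscript $\theta$ is added when needed. Given thresholds $\alpha\in[0,1]^m$, the constrained optimum is

$$\mathrm{OPT}(\theta):=\max\{\pi^\top r:\ \pi\in\Pi,\ \pi^\top g_i\le\alpha_i\ \ \forall i\in[m]\}.$$

**Definition 1.** ***Instance***: an instance consists of a tree, thresholds and a set $\Theta$ of environments, each admitting a feasible policy. It is called:

- *observed*, if there are fixed functions $\tilde r,\tilde g_i:Z\to[0,1]$ such that $r(z)=p(z)\tilde r(z)$ and $g_i(z)=p(z)\tilde g_i(z)$ in every environment;
- *finite*, if $\Theta$ is a polytope;
- *regular*, if it is finite and satisfies at least one of the following conditions:
  - *Slater's condition*: in every environment, some policy satisfies all constraints strictly;
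  - *identifiability*: environments with the same $p$ give every policy the same expected reward and costs.

Observed instances correspond to the feedback model of [2, 12] with finitely many feedback values. Finite instances arise from finite trees with hidden states and known payoffs, in which each chance node has either a known or a completely unknown distribution. Indeed, $\Theta$ is then a linear image of the sequence-form polytope of the unknown chance moves.

### 2.2. Weak and Strong Performance

The learner knows the instance and the horizon $T$, but not the environment $\theta\in\Theta$. In episode $t$ it selects $\pi_t$ as a function of a random seed and of the past leaves. It then observes a new leaf $z_t$, and nothing else.

The *loss* of a policy is

$$\ell(\pi,\theta):=\max\Big\{0,\ \mathrm{OPT}(\theta)-\pi^\top r,\ \max_i(\pi^\top g_i-\alpha_i)\Big\}\in[0,1].$$

It is convex in $\pi$. Let $\bar\pi_t$ be the average of $\pi_1,\dots,\pi_t$.

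**Definition 2.** ***Weak and strong error***:

$$W_T:=\max\Big\{0,\ \sum_{t\le T}(\mathrm{OPT}-\pi_t^\top r),\ \max_i\sum_{t\le T}(\pi_t^\top g_i-\alpha_i)\Big\}=T\,\ell(\bar\pi_T,\theta),$$

$$S_T:=\max\Big\{\sum_{t\le T}[\mathrm{OPT}-\pi_t^\top r]^+,\ \max_i\sum_{t\le T}[\pi_t^\top g_i-\alpha_i]^+\Big\}.$$

Thus $W_T$ bounds weak regret and violation, and $S_T$ bounds their strong versions. On every run,

$$W_T\le\max_{t\le T}W_t\le S_T\le\sum_{t\le T}\ell(\pi_t,\theta).\tag{2.1}$$

The minimax expectations of the first three quantities, with the infimum over learners and the supremum over $\Theta$, are denoted by $W^*(T)$, $U^*(T)$ and $S^*(T)$. Asymptotic notation refers to a fixed instance, and $\widetilde O$ hides powers of $\ln T$.

### 2.3. Classical Tools

The Hellinger distance between the observations of two environments under $\pi$ is defined by

$$d_\pi(\theta,\theta')^2:=\sum_z\pi(z)\big(\sqrt{p_\theta(z)}-\sqrt{p_{\theta'}(z)}\big)^2 .$$

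It is an upper bound on their total variation distance. Besides Hoeffding's inequality, three standard results are used.

- **Helly's theorem** [4]. If a family of compact convex subsets of a $d$-dimensional affine space has empty intersection, so does a subfamily of at most $d+1$ sets.
- **Hoffman's bound** [7]. For every matrix $A$ there is $h>0$ such that, whenever $\{y:Ay\le b\}$ is nonempty, the $\ell_1$ distance of any point $y$ from this set is at most $h\|[Ay-b]^+\|_\infty$.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

## 3 | Related works

### 3.1. Strong Regret and Violation

Efroni et al. [5] distinguish the two notions in CMDPs. They obtain $\widetilde O(\sqrt T)$ strong bounds by linear programming, and weak bounds by primal-dual methods. Müller et al. [10] point out that a sequence of policies can have no weak error and linear strong error, and give a primal-dual method with strong rate $\widetilde O(T^{0.93})$. Stradi et al. [14] improve this to $\widetilde O(\sqrt T)$. More recent works obtain constant strong violation at the expense of regret [15], or treat contextual problems [11].

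For trees, Bernasconi et al. [2] give $\widetilde O(\sqrt T)$ bounds by linear programming, while Pocelli [12] adapts the scheme of [14]. These works analyze particular algorithms. They do not separate the best possible weak and strong rates of a problem.

### 3.2. Hidden Rewards and Costs

Without constraints, hidden rewards are the subject of partial monitoring, where finite games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [1]. In the stochastic case the regret of each round is nonnegative, so cancellations do not arise. Constraints that depend on unobserved branches of a tree appear in sequential persuasion [3], where they cause a trade-off between regret and violation.

Lattimore [9] characterizes regret exponents in partial monitoring through an information ratio, and exhibits a finite game with exponent $4/7$ for Rustichini's regret. That example concerns a single, unconstrained criterion. Here, $4/7$ is the extremal value in a comparison of two criteria.

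### 3.3. Origin of the Techniques

The algorithm below minimizes a ratio between loss and information. This principle comes from information-directed sampling [8, 13] and is related to the decision-estimation coefficient [6]. Stopping a learner when its information budget is exhausted, in a lower bound based on finitely many environments, follows [9]. The play counts are a fractional form of those in [12], although no theorem of [12] is used.

The case $\kappa=1$ of the upper bound is what the usual explore-then-commit argument gives. The main contributions are the cases $\kappa=3/2$ and $\kappa=2$, and the optimality of all three.

## 4 | The CIF Algorithm

This chapter presents *Cheapest Information First* (CIF) and bounds its strong error in terms of $W^*$. The algorithm needs neither $\beta$, nor a Slater margin, nor access to a weak learner.

### 4.1. Main Components

#### 4.1.1. Estimators

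For each leaf, define the *play count* and the *visit count*:

$$M_t(z):=\sum_{s<t}\pi_s(z),\qquad Y_t(z):=\sum_{s<t}\mathbb 1\{z_s=z\}.$$

Given $\delta\in(0,1]$, let $L:=\ln(3DT/\delta)$ and

$$\Theta_t:=\Big\{\theta\in\Theta:\ \big|\sqrt{Y_t(z)}-\sqrt{M_t(z)p_\theta(z)}\big|\le\sqrt L\quad\forall z\Big\}.$$

#### 4.1.2. The Price of Information

For $N\in(0,T]^Z$, let

$$I_N(\pi):=\sum_z\frac{\pi(z)}{N(z)}.$$

This is the relative increase of the counts $N$ produced by playing $\pi$ once. Since $\sum_z\pi(z)\ge\pi^\top p=1$, it holds that $I_N(\pi)\ge1/T$.

A nonempty set $C\subseteq\Theta$ is *$N$-confusable* if $N(z)\big(\sqrt{p_\theta(z)}-\sqrt{p_{\theta'}(z)}\big)^2\le1$ for all $z$ and all $\theta,\theta'\in C$. In this case,

$$d_\pi(\theta,\theta')^2\le I_N(\pi)\qquad\forall\pi\in\Pi,\ \ \theta,\theta'\in C.\tag{4.1}$$

**Definition 3.** ***Price of information***:

$$B(T):=\sup_{N,\,C}\ \min_{\pi\in\Pi}\ \frac{\sup_{\theta\in C}\ell(\pi,\theta)}{I_N(\pi)},$$

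where $N\in(0,T]^Z$ and $C$ is $N$-confusable.

The minimum exists because the functions $\ell(\cdot,\theta)$ are uniformly Lipschitz and $\Pi$ is compact.

### 4.2. CIF Implementation

**Algorithm 4.1** Cheapest Information First (CIF)

Input: the instance, the horizon $T$ and the confidence $\delta$. For $t=1,\dots,T$:

1. Compute $M_t$, $Y_t$ and $\Theta_t$.
2. If $\Theta_t$ is empty, choose any policy. Otherwise choose
$$\pi_t\in\arg\min_{\pi\in\Pi}\ \frac{\sup_{\theta\in\Theta_t}\ell(\pi,\theta)}{\sum_z\pi(z)/(1+M_t(z))}.$$
3. Play $\pi_t$ and observe $z_t$.

### 4.3. Theoretical Guarantees

In what follows, the pair $(\kappa,\Lambda)$ may be taken to be:

- $(1,1)$, for every instance;
- $(3/2,\Lambda)$, for a regular instance, with $\Lambda$ depending only on the instance;
- $(2,4)$, for an observed instance.

**Theorem 4.1.** *In every environment, with probability at least $1-\delta$, Algorithm 4.1 attains*

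$$S_T\le10DL\ln(1+T)\ \min_{n\in\{1,\dots,T\}}\ \max\Big\{(8D\Lambda n)^{1/\kappa},\ 32D^2\,\frac Tn\,W^*(n)\Big\}.$$

To read this bound, consider running a weak learner for $n$ episodes and then repeating its average policy. The expected strong error is at most $n+(T/n)W^*(n)$. Theorem 4.1 replaces the first term by $n^{2/3}$ in regular instances and by $\sqrt n$ in observed ones.

**Theorem 4.2.** *If $W^*(T)=\widetilde O(T^\beta)$ with $\beta\in[0,1]$, then Algorithm 4.1 with $\delta=1/T$ attains, uniformly over $\Theta$,*

$$\mathbb E[S_T]=\widetilde O\big(T^{\gamma_\kappa(\beta)}\big),\qquad\gamma_\kappa(\beta):=\max\Big\{\beta,\frac1{1+\kappa(1-\beta)}\Big\}.$$

The last result shows that any polynomial gap is due to temporary debt.

**Theorem 4.3.** *For every instance,*

$$U^*(T)\le S^*(T)\le160D^3\ln(3DT^2)\ln(1+T)\,U^*(T)+1.$$

### 4.4. Theoretical Analysis

The analysis first bounds the error of CIF by $B(T)$. It then shows that a large value of $B(T)$ is an obstacle for weak learners too, at a suitably shorter horizon.

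#### 4.4.1. High Confidence Bounds

**Lemma 1.** *With probability at least $1-\delta$, the true environment belongs to $\Theta_t$ for all $t\le T$.*

*Proof.* Fix $z$, and write $Y_t=Y_t(z)$ and $\mu_t=M_t(z)p(z)$. For every $a\ge0$, with $0^0=1$, the process $a^{Y_t}e^{(1-a)\mu_t}$ is a nonnegative supermartingale starting at $1$. This follows from $1-(1-a)x\le e^{-(1-a)x}$ with $x=\pi_t(z)p(z)$.

Fix $y\in\{0,\dots,T-1\}$ and let $\mu=(\sqrt y\pm\sqrt L)^2$, where the minus sign is considered only if $y>L$. Take $a=\sqrt{y/\mu}$. Suppose that $Y_t=y$, and that $\mu_t>\mu$ for the plus sign or $\mu_t<\mu$ for the minus sign. In both cases,

$$(1-a)\mu_t\ge(1-a)\mu=\mu-\sqrt{y\mu}.$$

Moreover, $\ln(a^y)\ge y-\sqrt{y\mu}$. This is trivial for $y=0$, and otherwise follows from $\ln a\ge1-1/a$. The supermartingale is therefore at least $\exp((\sqrt y-\sqrt\mu)^2)=e^L$.

Every violation of the inequalities defining $\Theta_t$ has this form. By Ville's inequality and a union bound over $z$, $y$ and the sign, the failure probability is at most $2DTe^{-L}\le\delta$. □

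**Lemma 2.** *With probability at least $1-\delta$, Algorithm 4.1 attains $S_T\le10DL\ln(1+T)\,B(T)$.*

*Proof.* For $\theta,\theta'\in\Theta_t$, the triangle inequality gives

$$(1+M_t(z))\big(\sqrt{p_\theta(z)}-\sqrt{p_{\theta'}(z)}\big)^2\le1+4L\le5L.$$

On the event of Lemma 1, the set $\Theta_t$ is therefore $N$-confusable for $N=(1+M_t)/(5L)\in(0,T]^Z$, and it contains the true $\theta$. The choice of $\pi_t$ yields

$$\ell(\pi_t,\theta)\le5L\,B(T)\sum_z\frac{\pi_t(z)}{1+M_t(z)}\le10L\,B(T)\sum_z\ln\frac{1+M_{t+1}(z)}{1+M_t(z)},$$

where $x\le2\ln(1+x)$ on $[0,1]$ was used. Summing over $t$ and applying (2.1) proves the claim. □

#### 4.4.2. Witnesses and Change of Measure

**Lemma 3.** *If $0<b<B(T)$, there are $N\in(0,T]^Z$ and an $N$-confusable family $\theta_1,\dots,\theta_D$ such that*

$$\max_j\ell(\pi,\theta_j)>b\,I_N(\pi)\qquad\forall\pi\in\Pi.\tag{4.2}$$

*Proof.* Choose $N$ and $C$ whose value in Definition 3 exceeds $b$. The sets $\{\pi\in\Pi:\ell(\pi,\theta)\le bI_N(\pi)\}$, for $\theta\in C$, are compact and convex, and their intersection is empty. They lie in a hyperplane $\{\pi:\pi^\top p=1\}$, which has dimension $D-1$. Helly's theorem gives the family, with repetitions if necessary. □

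Given a learner, a horizon $n$ and a budget $c\in(0,1)$, let $\sigma$ be the largest $t\in\{0,\dots,n\}$ such that $\sum_{s\le t}I_N(\pi_s)\le c$. The *stopped record* consists of the seed and of $z_1,\dots,z_\sigma$. It determines $\pi_1,\dots,\pi_\sigma$, and also $\pi_{\sigma+1}$ if $\sigma<n$.

**Lemma 4.** *If $\{\theta,\theta'\}$ is $N$-confusable, every event $E$ determined by the stopped record satisfies*

$$\big|\sqrt{\mathbb P_\theta(E)}-\sqrt{\mathbb P_{\theta'}(E)}\big|\le\sqrt c .$$

*Proof.* Fix the seed. The possible stopped records then form a finite tree. The *affinity* of two laws $P,Q$ is $\sum\sqrt{PQ}$. It is shown by backward induction that, at a node with remaining budget $c'$, the two laws of the continuation have affinity at least $1-c'/2$.

At a node where the record stops, the affinity is $1$. Otherwise a policy $\pi$ with $I:=I_N(\pi)\le c'$ is played. By (4.1), the laws of the next leaf have affinity $1-d_\pi^2/2\ge1-I/2$. The affinity of the whole continuation is thus at least

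$$(1-I/2)\big(1-(c'-I)/2\big)\ge1-c'/2.$$

Averaging over the seed, the squared Hellinger distance between the two laws of the stopped record is at most $c$. The claim is the triangle inequality in $L^2$ for the square roots of their densities, restricted to $E$. □

**Lemma 5.** *$S^*(T)\ge U^*(T)\ge B(T)/(16D^2)$.*

*Proof.* Take $0<b<B(T)$ and the family of Lemma 3. Fix a learner, and let $n=T$ and $c=1/(4D)$. Since $I_N\ge1/T$, the budget is exceeded at some time $\tau=\sigma+1\le T$. By (4.2) and the linearity of $I_N$,

$$\max_j\tau\,\ell(\bar\pi_\tau,\theta_j)>b\sum_{s\le\tau}I_N(\pi_s)>bc.$$

Hence, for some $j$, the event $\{\tau\ell(\bar\pi_\tau,\theta_j)>bc\}$ has probability at least $1/D$ under $\theta_1$. By Lemma 4, it has probability at least $1/(4D)$ under $\theta_j$. In that environment it reads $W_\tau>bc$. Letting $b\uparrow B(T)$ and using (2.1) concludes the proof. □

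#### 4.4.3. Debts That Cannot Be Repaid

Lemma 5 says nothing about $W_T$, since the debt $W_\tau$ may be repaid later. The next lemma shows that a policy which gathers information fast enough is costly even against environments that are *exactly* indistinguishable. No later observation can then help the learner.

**Lemma 6.** *Let $b$, $N$ and $\theta_1,\dots,\theta_D$ be as in Lemma 3, numbered so that $\mathrm{OPT}(\theta_1)$ is largest. There are $\theta'_1,\dots,\theta'_D\in\Theta$, all with the same vector $p$ as $\theta_1$, such that*

$$I_N(\pi)\ge\Lambda b^{-\kappa}\quad\Longrightarrow\quad\max_j\ell(\pi,\theta_j')\ge\tfrac b2\,I_N(\pi).\tag{4.3}$$

*Proof.* *General instances.* Since $\ell\le1$, inequality (4.2) gives $I_N(\pi)<1/b$ for every $\pi$. Thus (4.3) holds vacuously with $\theta_j'=\theta_1$. Applying the same inequality to a policy with $\pi(z)=1$ shows that

$$N(z)>b\qquad\forall z.\tag{4.4}$$

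*Observed instances.* Take $\theta_j'=\theta_1$. Rewards and costs are fixed $[0,1]$-valued functions of the leaf. By (4.1), their expectations under $\theta_j$ and $\theta_1$ differ by at most $\sqrt{I_N(\pi)}$. Since $\mathrm{OPT}(\theta_j)\le\mathrm{OPT}(\theta_1)$,

$$\ell(\pi,\theta_1)\ge\max_j\ell(\pi,\theta_j)-\sqrt{I_N(\pi)}>bI_N(\pi)-\sqrt{I_N(\pi)}.$$

This is at least $bI_N(\pi)/2$ when $I_N(\pi)\ge4b^{-2}$.

*Regular instances.* Confusability and (4.4) give $\|p_{\theta_j}-p_{\theta_1}\|_\infty\le2b^{-1/2}$. Apply Hoffman's bound to the inequalities defining $\Theta$, together with the equations $p=p_{\theta_1}$. The matrix of this system depends only on the instance. Hence there is $\theta_j'\in\Theta$ with

$$p_{\theta_j'}=p_{\theta_1},\qquad\|\theta_j-\theta_j'\|_1\le e:=2hb^{-1/2}.$$

The expected reward and costs of any policy differ by at most $e$ between $\theta_j$ and $\theta_j'$. It remains to compare the optima.

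Under Slater's condition, the margin $\max_\pi\min_i(\alpha_i-\pi^\top g_i)$ is continuous and positive on the compact set $\Theta$. It is therefore at least some $\rho>0$. Mix an optimal policy of $\theta_j$ with a policy of margin at least $\rho$ in $\theta_j'$, giving weight $e/(e+\rho)$ to the latter. The mixture is feasible in $\theta'_j$, so

$$\mathrm{OPT}(\theta_j')\ge\mathrm{OPT}(\theta_j)-e-e/\rho.$$

Under identifiability, $\mathrm{OPT}(\theta_j')=\mathrm{OPT}(\theta_1)\ge\mathrm{OPT}(\theta_j)$, so the same inequality holds with $\rho:=1$.

In both cases $\ell(\pi,\theta_j')\ge\ell(\pi,\theta_j)-(2+1/\rho)e$. Together with (4.2), this gives (4.3) for $\Lambda=4h(2+1/\rho)$. □

**Lemma 7.** *If $0<b<B(T)$, $n\le T$ and $b^\kappa\ge8D\Lambda n$, then*

$$W^*(n)\ge\frac{bn}{32D^2T}.$$

*Proof.* Take the environments of Lemma 6 and any learner with horizon $n$. Let $c=1/(8D)$ and

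$$E:=\{nI_N(\bar\pi_n)\le c\}=\{\sigma=n\}.$$

*Case 1: $\mathbb P_{\theta_1}(E)\ge1/2$.* By (4.2), $\max_j\ell(\bar\pi_n,\theta_j)>b/T$ on every run. For some $j$, the event $E\cap\{\ell(\bar\pi_n,\theta_j)>b/T\}$ therefore has probability at least $1/(2D)$ under $\theta_1$. It is determined by the stopped record. By Lemma 4, its probability under $\theta_j$ is at least $1/(8D)$. Hence $\mathbb E_{\theta_j}[W_n]\ge bn/(8DT)$.

*Case 2: $\mathbb P_{\theta_1}(E)<1/2$.* Outside $E$, it holds that $I_N(\bar\pi_n)>c/n\ge\Lambda b^{-\kappa}$. By (4.3), for some $j$, the event $\{n\ell(\bar\pi_n,\theta_j')\ge bc/2\}$ has probability at least $1/(2D)$ under $\theta_1$. The entire run has the same law under $\theta_j'$ and $\theta_1$. Hence $\mathbb E_{\theta'_j}[W_n]\ge b/(32D^2)$.

Since $n\le T$, both bounds imply the claim. □

#### 4.4.4. Regret and Violation

*Proof of Theorem 4.1.* By Lemma 7, for every $n\le T$ and every $0<b<B(T)$, either $b<(8D\Lambda n)^{1/\kappa}$ or $b\le32D^2TW^*(n)/n$. Thus $B(T)$ is at most the larger of these two quantities, and Lemma 2 applies. □

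*Proof of Theorem 4.2.* The failure event contributes at most $\delta T=1$ to the expectation. If $\beta\ge1/\kappa$, take $n=T$ in Theorem 4.1. Otherwise let $\gamma=1/(1+\kappa(1-\beta))$. Then $\kappa\gamma\le1$, and the choice $n=\lceil T^{\kappa\gamma}\rceil$ makes both terms $\widetilde O(T^\gamma)$. □

*Proof of Theorem 4.3.* Combine Lemma 2, for $\delta=1/T$, with Lemma 5. □

## 5 | Instances Where Cancellations Matter

This chapter shows that the exponents of Theorem 4.2 cannot be lowered. Each instance is fixed and does not depend on $T$.

In all of them the agent can *wait*, at a small loss per episode, or pay to learn a hidden quantity $v$. Once $v$ is known, it can collect negative errors. A second quantity $w$, which is easy to estimate, tells the agent whether the payment can be recovered in time.

### 5.1. Setting

Each episode consists of one decision followed by one signal.

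**Hidden state.** A parameter polytope has coordinates $w,v\in[0,1]$, and possibly a third one. The hidden state is a vertex of this polytope, drawn from an arbitrary unknown distribution whose mean is the *parameter*. Every affine function of the parameter is the expectation of its value at the hidden state. Signal probabilities, rewards and costs that are affine in the parameter therefore define a finite instance.

**Actions.** An action consists of a *main action* and a setting of finitely many binary switches. Let $x_a$ be the probability of the main action $a$. A *switch variable* is the probability that a given switch is on. Any distribution $x$ and any switch variables in $[0,1]$ are realized by some policy. Switches are off unless stated otherwise.

Rewards and constraints are written as expressions that are affine in these variables and, separately, in the parameter. Constraints have the form $(\cdot)\le0$. Constant shifts and one common scaling bring them to the normalization of Section 2.1. This only multiplies all errors by a constant.

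**Signals.** Some main actions are *informative*, and $x_{\rm inf}$ is their total probability. With probability $1/2$, the agent sees a *$w$-bit* of mean $(1+w)/3$. Otherwise, it sees a *$v$-bit* of mean $(1+v)/3$ if its main action is informative, and a blank if it is not. The type of the signal is visible.

Let $\hat w:=2(3o-1)$ if the signal is a $w$-bit $o$, and $\hat w:=0$ otherwise. Then $\hat w\in[-2,4]$ has mean $w$. The estimate $\hat v$ is defined likewise, and has mean $v$ after an informative action.

**Chains.** Powers of $w$ are encoded by repeated multiplication. An *upper chain* of length $k$, with factor $w$ and input $\xi_0$, has switch variables $\xi_1,\dots,\xi_k$. A *lower chain* of length $q$, with input $\zeta_0$, has switch variables $\zeta_1,\dots,\zeta_q$. Their constraints are, respectively,

$$w\xi_{j-1}-\xi_j\le0,\qquad\zeta_j-w\zeta_{j-1}\le0.$$

The last variable of a chain is its *output*. Two properties follow by induction.

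- **(C1)** If every chain constraint is exceeded by at most $e\ge0$, then $\xi_k\ge w^k\xi_0-ke$ and $\zeta_q\le w^q\zeta_0+qe$.
- **(C2)** If $0\le w^-\le w\le w^+\le1$, the choices $\xi_j=(w^+)^j\xi_0$ and $\zeta_j=(w^-)^j\zeta_0$ satisfy all chain constraints.

### 5.2. Theoretical Guarantees

**Theorem 5.1.** *For every rational $\beta\in[0,2/3]$, there is a finite, identifiable instance satisfying Slater's condition with*

$$W^*(T)=\widetilde O(T^\beta),\qquad S^*(T)=\Omega\big(T^{2/(5-3\beta)}\big).$$

For $\beta=1/2$, the instance has four hidden states and seven constraints. Its weak error is $\widetilde O(\sqrt T)$, and by Theorem 4.2 its strong error is $T^{4/7}$ up to logarithms.

**Theorem 5.2.** *For every rational $\beta\in[0,1/2]$, there is a finite, observed instance satisfying Slater's condition with*

$$W^*(T)=\widetilde O(T^\beta),\qquad S^*(T)=\Omega\big(T^{1/(3-2\beta)}\big).$$

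**Theorem 5.3.** *For every $\beta\in(0,1)$ and $\eta>0$, there is a finite instance with*

$$W^*(T)=\widetilde O(T^\beta),\qquad S^*(T)=\Omega\big(T^{1/(2-\beta)-\eta}\big).$$

Thus regularity affects the exponent itself. Without it, a finite problem with weak error $\widetilde O(\sqrt T)$ may have a strong exponent arbitrarily close to $2/3$.

### 5.3. Theoretical Analysis

Throughout, $T$ is larger than a constant depending on the instance.

#### 5.3.1. A Common Lower Bound

**Lemma 8.** *Let $k,q\ge1$ and $d\in\{0,q\}$, with $d\le k$. Suppose that there is $c>0$ with the following property. For every small $w>0$, there are two parameters with this value of $w$, and with values of $v$ at most $4w^q$ apart, at which the larger of the two losses of any policy is at least $c(w^k+w^dx_{\rm inf})$. Then*

$$S^*(T)=\Omega\big(T^{(2q-d)/(2q-d+k)}\big).$$

*Proof.* Take $w=T^{-1/(2q-d+k)}$. Set $N(z)=w^{-2q}$ on the leaves showing a $v$-bit, and $N(z)=T$ elsewhere. Since $d\le k$, all entries are at most $T$.

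The two vectors $p$ differ only on leaves showing a $v$-bit. There, their entries are at least $1/6$ and differ by at most $4w^q/6$. The squared difference of their square roots is thus at most $\frac23w^{2q}$, and the pair is $N$-confusable. Moreover,

$$I_N(\pi)\le2w^{2q}x_{\rm inf}+3/T\le3w^{2q-d}\,(w^dx_{\rm inf}+w^k).$$

Hence $B(T)\ge(c/3)w^{-(2q-d)}$, and Lemma 5 applies. □

#### 5.3.2. A Common Waiting Stage

The weak learners keep intervals $[w^-,w^+]$ and $[v^-,v^+]$ inside $[0,1]$. The first is built from the average of $\hat w$ over all episodes, and the second from the average of $\hat v$ over the informative ones. After $n$ samples, an interval has length at most

$$\varepsilon_n:=12\sqrt{\ln T/\max\{1,n\}}.$$

By Hoeffding's inequality, all intervals contain the true values with probability at least $1-4/T$. The complementary event contributes $O(1)$ to $\mathbb E[W_T]$, and is ignored from now on.

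Every instance below has a main action *wait* and an upper chain of length $k\ge2$ with input $x_{\rm wait}$. Playing *wait* with $\xi_j=(w^+)^j$ has nonpositive regret, and gives every constraint a value of at most $(w^+)^k$.

The *waiting stage* with threshold $w_0$ is defined as follows. Before each episode $t\le T/2$, test whether

$$w^-\ge\max\{w_0,\ w^+/2\}.$$

If so, the stage ends. If not, play *wait* as above. If the test never succeeds, repeat the last policy until episode $T$.

**Lemma 9.** *The waiting stage contributes $O(Tw_0^k)+\widetilde O(1)$ to the weak error. If the test succeeds, at least $T/2$ episodes remain, and $\underline w:=w^-$ satisfies $w_0\le\underline w\le w\le w^+\le2\underline w$.*

*Proof.* A failed test before episode $t$ implies $w^+\le w_0+2\varepsilon_{t-1}$. The contribution is therefore at most

$$\sum_{t\le T/2}(w_0+2\varepsilon_{t-1})^k+T\big(w_0+2\varepsilon_{\lfloor T/2\rfloor-1}\big)^k.$$

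This has the stated order because $k\ge2$. The second claim restates the test. □

#### 5.3.3. Instances Satisfying Slater's Condition

Fix integers $k\ge q\ge1$ with $k\ge2$. The parameter is $(w,v)\in[0,1]^2$. The main actions are *wait*, *look*, *left*, *right* and *brake*. Write $x_{\rm go}:=x_{\rm left}+x_{\rm right}$.

The reward is $-x_{\rm brake}$. There is an upper chain of length $k$ with input $x_{\rm wait}$, and a lower chain of length $q$ with input $x_{\rm go}$. The two main constraints are

$$x_{\rm look}+\xi_k-\zeta_q\pm(x_{\rm right}-v\,x_{\rm go})\le0.\tag{5.1}$$

Finally, $x_{\rm brake}$ is subtracted from the left-hand side of every constraint, including those of the chains.

Braking gives every constraint the value $-1$, so Slater's condition holds. The policy with $x_{\rm right}=v$ and $x_{\rm left}=1-v$ is feasible, so $\mathrm{OPT}=0$ everywhere.

Two versions are considered.

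- In the *hidden version*, only *look* is informative. The vector $p$ determines $(w,v)$, so the instance is identifiable.
- In the *observed version*, *look*, *left* and *right* are informative. The realized costs of an action are defined by substituting $\hat w,\hat v$ for $w,v$. Since $v$ appears only in the costs of *left* and *right*, the expectations are unchanged. The instance is thus observed.

**Lemma 10.** *Let $w^q\le1/4$, and let $\ell^*$ be the larger of the losses of a policy at the parameters $(w,\frac12\pm2w^q)$. Then $\ell^*\ge c\,(w^k+x_{\rm look}+w^qx_{\rm go})$, where $c>0$ depends only on $k$ and $q$.*

*Proof.* The regret is $x_{\rm brake}$, so $x_{\rm brake}\le\ell^*$. Without its braking term, every constraint is therefore exceeded by at most $2\ell^*$, at both parameters.

Average (5.1) with the plus sign at $v=\frac12-2w^q$ and with the minus sign at $v=\frac12+2w^q$. This gives

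$$x_{\rm look}+\xi_k-\zeta_q+2w^qx_{\rm go}\le2\ell^*.$$

Applying (C1) and adding $x_{\rm brake}\le\ell^*$,

$$x_{\rm look}+w^kx_{\rm wait}+w^qx_{\rm go}+x_{\rm brake}\le(2k+2q+3)\,\ell^*.$$

The left-hand side is at least $x_{\rm look}+w^qx_{\rm go}$. It is also at least $w^k$, because $k\ge q$ and the probabilities sum to one. □

*Proof of Theorem 5.1.* Use the hidden version with $k/q=3(1-\beta)$. Lemma 10 and Lemma 8, with $d=0$, give the strong exponent $2q/(2q+k)=2/(5-3\beta)$.

For the weak bound, let $u:=T^{-1/3}\ln T$ and run the waiting stage with $w_0=u^{1/q}$. By Lemma 9, it contributes $O(Tu^{k/q})+\widetilde O(1)=\widetilde O(T^\beta)$.

If the test succeeds, play *look* for $n=\lceil T^{2/3}\rceil$ episodes. This adds $n$ to the cumulative value of each main constraint, and ensures $v^+-v^-\le\varepsilon_n\le u/2$. In all remaining episodes, play

$$x_{\rm right}=v^-,\qquad x_{\rm left}=1-v^-,\qquad\zeta_j=w_0^j.\tag{5.2}$$

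The chains are satisfied by (C2), and each main constraint has value at most $-u/2$. At least $T/4$ such episodes are played, and $Tu/8\ge n$, so the debt is repaid. The regret is zero throughout. □

*Proof of Theorem 5.2.* Use the observed version with $k/q=2(1-\beta)$. Now $x_{\rm inf}=x_{\rm look}+x_{\rm go}$. Lemma 10 and Lemma 8, with $d=q$, give the strong exponent $q/(q+k)=1/(3-2\beta)$.

Let $u:=T^{-1/2}\ln T$ and run the waiting stage with $w_0=u^{1/q}$. It contributes $\widetilde O(T^\beta)$. If the test succeeds, play (5.2) in all remaining episodes, with the current value of $v^-$.

These episodes are informative. After $n$ of them, each main constraint has value at most $\varepsilon_n-u$. Its total over the remaining episodes is therefore at most

$$\sum_{n<T}\varepsilon_n-\frac{Tu}2=O(\sqrt{T\ln T})-\frac12\sqrt T\ln T\le0.$$

The chains are satisfied and the regret is zero, as before. □

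In both versions the regret of every policy is nonnegative. The lower bounds thus remain valid if cancellations are forbidden only in the violation.

#### 5.3.4. An Instance Without Slater's Condition

Without Slater's condition, $\mathrm{OPT}$ may be discontinuous. This allows a debt to be repaid much faster.

Fix $\beta\in(0,1)$ and a large integer $q$. Let

$$k:=\lceil(2q+1)(1-\beta)\rceil\ge2,\qquad K:=\max\{2q+1,\lceil2/\beta\rceil\}.$$

The parameter is $(w,v,s)$, with $0\le s\le w\le1$ and $v\in[0,1]$. The coordinate $s$ affects no signal, and only *look* is informative. The main actions and their rewards are:

| *stop* | *look* | *wait* | $a_1$ | $a_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|---|
| $0$ | $-1$ | $w$ | $s$ | $w-s$ | $s+w/4$ | $w-s+w/4$ |

Define two factors and their upper estimates:

$$\varphi_1:=v,\quad\varphi_2:=[w^q-v]^+,\qquad\varphi_1^+:=v^+,\quad\varphi_2^+:=[(w^+)^q-v^-]^+.$$

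Note that $\varphi_1+\varphi_2\ge w^q$.

An upper chain with factor $\varphi_1$ is defined as for $w$. For the factor $\varphi_2$, each link from $\xi$ to $\xi'$ has two parts. The first is an upper chain of length $q$ with factor $w$, input $\xi$ and output $\xi''$. The second is the constraint $\xi''-v\xi-\xi'\le0$. For both factors, a satisfied link implies $\xi'\ge\varphi_j\xi$. Given correct intervals, the link can be satisfied with $\xi'=\varphi_j^+\xi$.

The instance has four upper chains, and the output of each is constrained to be at most zero:

- input $x_{\rm wait}$, factor $w$, length $k$;
- input $x_{b_1}+x_{b_2}$, factor $w$, length $K$;
- input $x_{a_j}$, factor $\varphi_j$, length $K$, for $j=1,2$.

The action *stop* is always feasible. If $w>0$, a feasible policy cannot use *wait*, $b_1$ or $b_2$. It can use $a_j$ exactly when $\varphi_j=0$, which happens for at most one $j$. If $w=0$, no reward is positive. In all cases,

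$$\mathrm{OPT}=s\,\mathbb 1\{\varphi_1=0\}+(w-s)\,\mathbb 1\{\varphi_2=0\}\le w.\tag{5.3}$$

*Proof of Theorem 5.3.* *Strong error.* Consider the parameters $(w,0,w)$ and $(w,w^q,0)$ with $w>0$. Both have $\mathrm{OPT}=w$. Let $\ell^*$ be the larger of the two losses of a policy.

Averaged over the two parameters, every action other than *wait* has reward at most $3w/4$, and *look* has reward $-1$. Hence

$$\ell^*\ge x_{\rm look}+\frac w4(1-x_{\rm wait}).$$

By (C1) and the constraint on the output, $w^kx_{\rm wait}\le(k+1)\ell^*$. Together, these inequalities give $w^k+x_{\rm look}\le(k+6)\ell^*$. Lemma 8, with $d=0$, yields the exponent $2q/(2q+k)$. This tends to $1/(2-\beta)$ as $q\to\infty$, so $q$ can be chosen to match $\eta$.

*Weak error.* Run the waiting stage with $w_0=T^{-1/(2q+1)}\ln T$. By Lemma 9 and the choice of $k$, it contributes $\widetilde O(T^\beta)$. If the test succeeds, let

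$$n_0:=\lceil T^\beta\rceil,\qquad n_1:=\lceil\underline w^{-2q}\ln^2T\rceil,\qquad n_2:=\lceil8n_1/\underline w\rceil.$$

Since $\underline w\ge w_0$, their sum is $o(T)$. Three further stages follow.

1. *Borrowing.* Play *look* for $n_0+n_1$ episodes. The regret is at most $2(n_0+n_1)$, and there is no violation. Freeze the resulting intervals, and let $\Delta:=(q+1)\varepsilon_{n_0+n_1}$. Then
$$\varphi_j\le\varphi_j^+\le\varphi_j+\Delta,\qquad\Delta<\underline w^q,\qquad\Delta=\widetilde O(T^{-\beta/2}).$$
Let $j$ minimize $\varphi_j^+$, and let $j'$ be the other index. If $\varphi_{j'}$ were zero, then $\varphi_j\ge w^q>\Delta\ge\varphi_{j'}^+\ge\varphi_j^+$, a contradiction. By (5.3), $\mathrm{OPT}$ is thus at most the reward of $a_j$, and it is zero unless $\varphi_j=0$.

2. *Repaying.* Play $b_j$ for $n_2$ episodes, filling its chain by (C2) with the upper bound $\min\{1,2\underline w\}$. Each episode has regret at most $-\underline w/4$, for a total of at most $-2n_1$. Only the output constraint is violated, by a total of at most $n_2(2\underline w)^K$. This is $O(\ln^2T)$, since $K\ge2q+1$.

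3. *Finishing.* If $\varphi_j^+\le\Delta$, play $a_j$ until the end, filling its chain with $\varphi_j^+$. The regret is nonpositive. The violation is at most $T\Delta^K=\widetilde O(1)$, since $K\ge2/\beta$. If instead $\varphi_j^+>\Delta$, then $\varphi_j>0$ and $\mathrm{OPT}=0$, so playing *stop* causes no error.

The total regret of these stages is at most $2n_0$, and the total value of every constraint is at most $\widetilde O(1)$. Hence $W^*(T)=\widetilde O(T^\beta)$. □

## 6 | Conclusions and future developments

### 6.1. Conclusions

This work compares weak and strong guarantees on finite trees with a known class of feasible, stationary environments. A weak exponent $\beta\le1/\kappa$ always yields the strong exponent $1/(1+\kappa(1-\beta))$, with $\kappa=2$, $3/2$ and $1$ for observed, regular and general instances. Theorems 5.1–5.3 show that these three functions cannot be lowered on the stated ranges of $\beta$.

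Consequently, the goal of matching weak $\sqrt T$ bounds with strong ones cannot be extended to hidden costs by any algorithm. This holds even when a strictly safe action is known.

### 6.2. Future Developments

A first direction is computational. CIF optimizes over a confidence set of environments, and it is not known whether a primal-dual method can attain the same exponents efficiently.

A second direction concerns the number of constraints. The $T^{4/7}$ separation uses seven of them, and the price of forbidding cancellations with a single constraint remains open.

Finally, only the dependence on $T$ has been shown to be optimal. The dependence on the size of the tree, on the Slater margin and on Hoffman's constant has not been optimized.
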